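\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\one{{\mathbf{1}}}
\def\I{{\mathbb{I}}}
\def\B{{\mathbb{B}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\K{{\mathbb{K}}}
\def\L{{\mathbb{L}}}
\def\Sp{{\mathbb{S}}}
\def\E{{\mathcal{E}}}
\def\D{{\mathcal{D}}}
\def\C{{\mathcal{C}}}
\def\sg{{\mathrm{sg}}}
\def\dist{{\mathrm{dist}}}

\begin{document}

\title{\bf The Optimal Robust Accuracy of\\ Classification-autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine how robust a classification-autoencoder (CAE) can be. The existence theorem of Yu and Gao gives networks that compress disjoint open classes in $[0,1]^n$ into separate parts of $\R^m$ and recover most inputs with precision $\gamma$. We construct ReLU networks for which classification and recovery also survive every perturbation of maximum norm at most $r$. They do so on a fraction of each class which approaches an explicit incomplete beta function $\Phi_{n,m}(r/\gamma)$ as $\gamma\to0$. For every odd $m<n$ and every $r\le\gamma$, no continuous encoder and decoder can exceed this value. For even $m$, the possible excess is at most $1/\sqrt{\pi m}$, and for small $\gamma$ it tends to zero as $n\to\infty$, uniformly in $m$. Consequently, for large $m$, the best robust accuracy drops from nearly one to nearly zero at the radius $\gamma(1-\sqrt{1-m/n})$.

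\vskip10pt\noindent
{\bf Keywords.} Classification-autoencoder, adversary sample, robust accuracy, neighborly sphere, Borsuk--Ulam theorem.
\end{abstract}

\section{Introduction}

An autoencoder is a deep neural network (DNN) that passes its input through a space of small dimension and then tries to rebuild it. The quality of the rebuilt input can serve as a test of whether the input should be trusted.

Yu and Gao~\cite{YG} based their {\em classification-autoencoder} (CAE) on this test. Let $\I=[0,1]$ and $m<n$. The encoder $\E:\I^n\to\R^m$ labels an input by sending it into the {\em compression space} of one label. The label is accepted when the decoder $\D:\R^m\to\I^n$ returns a point close to the input. The main theorem of~\cite{YG} states that, for disjoint open classes and any $m$, there are DNNs which separate the classes and recover the inputs with precision $\gamma$, apart from an arbitrarily small fraction of the volume.

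The CAE is meant to resist adversaries, but that theorem concerns unperturbed inputs only. An exceptional set of tiny volume may come close to every input, and an adversary can then move any input into it. The theorem also shows no advantage of a large $m$ over a small one. This leads to the question studied here: for what fraction of the inputs can a CAE be correct on a whole ball of radius $r$?

\subsection{Contribution}

For $1\le m<n$ and $0\le\rho\le1$, let
\begin{equation}\label{eq-Phi}
\Phi_{n,m}(\rho)=(1-\rho)^{n-m}\sum_{0\le j<m/2}\binom{\frac{n-m}{2}+j-1}{j}(2\rho-\rho^2)^j .
\end{equation}
This function decreases from $\Phi_{n,m}(0)=1$ to $\Phi_{n,m}(1)=0$. Distances are measured in the maximum norm.

We first strengthen the existence theorem, with no new assumption on the classes. Theorem~\ref{th-1} gives one pair of ReLU networks whose robust accuracy is at least $\Phi_{n,m}(r/\gamma)$ for all $r\in[0,\gamma]$ at once, up to an error that can be made to vanish as $\gamma\to0$. The theorem of Yu and Gao corresponds to $r=0$ (Remark~\ref{rem-YG}).

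We then show that the new theorem is optimal. By Theorem~\ref{th-2}, when $m$ is odd, no continuous encoder and decoder have robust accuracy above $\Phi_{n,m}(r/\gamma)$. No restriction is placed on their size or Lipschitz constants. When $m$ is even, we prove the upper bound with one more term in the sum, and we show that $\Phi_{n,m}$ is asymptotically optimal as $n\to\infty$. We do not determine the exact optimum for even $m$ and fixed $n$.

It follows that for large $m$, of either parity, the largest radius that can be defended is asymptotically $\gamma(1-\sqrt{1-m/n})$. For $m\ll n$ this is about $\gamma m/(2n)$. The construction in~\cite{YG} guarantees a radius of order at most $\gamma/n$, whatever the value of $m$.

\subsection{Related work}

Apart from~\cite{YG}, the closest work is that of Kvalheim and Sontag~\cite{KS1,KS2}. They showed that compact manifolds of dimension at most $m$ can be autoencoded through $\R^m$ outside a set of small measure, and that this set cannot in general be dispensed with. Topological obstructions are also studied in~\cite{Batson}. The large fiber lemma~\cite{LLP} says that every continuous map $\I^n\to\R^m$ with $m<n$ has a fiber of diameter at least one. It corresponds to the endpoint $r=\gamma$ of our upper bound. These results show that failures exist, but do not determine how many inputs lie near a failure.

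Isoperimetric limits on the robustness of classifiers are given in~\cite{Fawzi,Shafahi}. They come from the boundaries between classes, while our limit is present even for a single class. Badger~\cite{Badger} relates adversaries to changes of dimension between layers. Lipschitz certificates for variational autoencoders are proved in~\cite{Barrett}, and sharp reconstruction bounds under Jacobian constraints in~\cite{ML}. To our knowledge, the optimal robust accuracy for a given latent dimension had not been determined.

Our proofs use tools from combinatorial topology. The construction takes the neighborly centrally symmetric spheres of Novik and Zheng~\cite{NZ} and applies the reflection construction of Davis~\cite{Davis} to them. The upper bound needs a Lefschetz property of the type conjectured by Kalai and Sarkaria~\cite{Kalai}; see~\cite{Adi} for the piecewise linear theory. We prove the form we need in Lemma~\ref{l-alg}, by the characteristic two anisotropy method of Papadakis and Petrotou~\cite{PP}. This method was used on the moment curve in~\cite{moment}, and was applied to complexes with vanishing van Kampen class in~\cite[Section 8]{links}. We claim no priority for that lemma. For even $m$, we also use Skopenkov's theorem on products of graphs~\cite{Sko}.

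\vskip10pt
Section~\ref{sec-s} describes the robust CAE and states its existence. Section~\ref{sec-o} gives the upper bounds and the critical radius, and Section~\ref{sec-c} concludes. The two theorems are proved in full in Appendices A and B.

\section{Structure and existence of the robust CAE}\label{sec-s}

\subsection{The main idea}

Take a grid of spacing $2\gamma$. Rounding to the nearest grid point has error at most $\gamma$, and the grid points can be given distinct codes in $\R^m$. This is essentially the construction of~\cite{YG}. It gives no guarantee on the walls where the rounding jumps, and only a fraction $(1-r/\gamma)^n$ of the inputs are farther than $r$ from all walls.

We round continuously instead. A point close to $j$ walls is then sent to a $j$-dimensional face of the grid. Let $X$ be a union of grid faces that has a continuous injection into $\R^m$. Every input that is rounded into $X$ can be encoded and recovered. Thus $X$ should contain as many faces as possible. Our $X$ is an $m$-dimensional manifold containing all grid faces of dimension less than $m/2$.

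\subsection{The robust accuracy}

Throughout, $\|\cdot\|$ is the maximum norm, $\B(x,r)=\{y\,|\,\|y-x\|\le r\}$, and $V$ is the volume. For $W\subset\R^n$, put
$$W^r=\{x\,|\,\B(x,r)\subset W\}.$$
If $W$ is open, then $W^r$ is open and $V(W^r)\to V(W)$ as $r\to0$.

Let $1\le m<n$ and let $\L=\{0,\ldots,o\}$ be the label set. The classes $S_l\subset\I^n$, $l\in\L$, are disjoint nonempty open subsets of $\R^n$. As compression spaces, fix any disjoint nonempty open convex sets $A_l\subset\R^m$. Given continuous maps $\E:\I^n\to\R^m$ and $\D:\R^m\to\I^n$ and a precision $\gamma>0$, let
\begin{equation}\label{eq-G}
G_l=\{y\in S_l\,|\,\E(y)\in A_l\hbox{ and }\|\D(\E(y))-y\|<\gamma\}.
\end{equation}
These inputs get the correct label and pass the recovery test. The set $G_l^r=(G_l)^r$ consists of the inputs for which this remains true after every perturbation of norm at most $r$. We call $V(G_l^r)/V(S_l)$ the {\em robust accuracy} on class $l$ at radius $r$.

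One could instead allow only perturbations that stay in $S_l$. For $r\le\gamma$, this changes the volume by at most $V(S_l\setminus S_l^\gamma)$, which tends to zero with $\gamma$.

\subsection{Existence of the robust CAE}

\begin{theorem}\label{th-1}
For any $\epsilon,\gamma>0$, there exist ReLU DNNs $\E:\I^n\to\R^m$ and $\D:\R^m\to\I^n$ with the following properties for every $l\in\L$.
\begin{description}
\item[1.] $\E(S_l)$ is contained in the convex hull of $A_l\cup\{0\}$.
\item[2.] $V(G_l^r)\ge\big(\Phi_{n,m}(r/\gamma)-\epsilon\big)\,V(S_l^{3\gamma})$ for all $r\in[0,\gamma]$.
\end{description}
\end{theorem}
\begin{proof}[Idea of the proof]
The manifold $X$ is built one coordinate at a time. Each new manifold is a collared hypersurface in the product of the previous one with a line, so the dimension needed for the codes does not grow. The Dehn--Sommerville relations determine the face numbers of $X$ and lead to \eqref{eq-Phi}. The complete proof is in Appendix A.
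\end{proof}

\begin{remark}\label{rem-YG}
Theorem 1 of~\cite{YG} asserts that most of each class is recovered, and that the set $K$ of points $x\in\bigcup_lS_l$ with $\E(x)\in\E(S_l)\cap\E(S_k)$ for some $l\ne k$ has small volume. For $2\le m<n$, this follows from Theorem~\ref{th-1}. Take the $A_l$ to be cones not containing $0$. By property 1, $\E$ vanishes on $K$, so $K$ is disjoint from all $G_l$. By property 2 with $r=0$, the ratio $V(G_l)/V(S_l)$ is as close to one as we wish once $\epsilon$ and $\gamma$ are decreased. Decreasing $\gamma$ also covers any other norm.

For $m=1$, we still separate the sets $G_l$, but the literal assertion about $K$ is false. Take three connected classes whose closures share a point $x_0$, and put $c=\E(x_0)$. The three sets $\E(S_l)$ are intervals with $c$ in their closures, so they are nested on each side of $c$. For one of the classes, every code other than $c$ is therefore shared with another class. Its recovered points outside $K$ lie in $\B(\D(c),\gamma)$, whose volume is too small when $\epsilon$ and $\gamma$ are small.
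\end{remark}

\section{Optimality of the robust CAE}\label{sec-o}

\subsection{Upper bounds for the robust accuracy}

\begin{theorem}\label{th-2}
Let $\E$ and $\D$ be any continuous maps, $l\in\L$, $0\le r\le\gamma$, and $\rho=r/\gamma$.
\begin{description}
\item[1.] If $m$ is odd, then $\frac{V(G_l^r)}{V(S_l)}\le\Phi_{n,m}(\rho)$.
\item[2.] If $m$ is even, then $\frac{V(G_l^r)}{V(S_l)}\le\Phi_{n+1,m+1}(\rho)\le\Phi_{n,m}(\rho)+\frac1{\sqrt{\pi m}}$.
\item[3.] For each $\epsilon>0$ there is an $n_0$, depending only on $\epsilon$, with the following property. If $n\ge n_0$ and $\gamma$ is below a positive bound depending only on $S_l$, then $\frac{V(G_l^r)}{V(S_l)}\le\Phi_{n,m}(\rho)+\epsilon$ for every $m<n$.
\end{description}
\end{theorem}
\begin{proof}[Idea of the proof]
Two points of $G_l$ at distance at least $2\gamma$ have different codes. A convexity argument bounds $V(G_l^r)$ by a weighted count of the axis-parallel cubes of side $2\gamma$, of all dimensions, that lie in $G_l$. The cubes with a given corner form a simplicial complex, and an argument of Borsuk--Ulam type bounds its weight. The complete proof is in Appendix B.
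\end{proof}

Thus, for odd $m$ and fixed $\rho$, the best robust accuracy at radius $\rho\gamma$ converges exactly to $\Phi_{n,m}(\rho)$ as $\gamma\to0$. The limit does not depend on the number or the shapes of the classes.

\subsection{The critical radius}

\begin{cor}\label{cor-1}
Let $\rho_*=1-\sqrt{1-m/n}$. For any $\epsilon,\eta\in(0,1)$, there is an $m_1$ such that the following hold whenever $n>m\ge m_1$.
\begin{description}
\item[1.] For all small $\gamma$, some ReLU CAE has robust accuracy greater than $1-\epsilon$ on every class at radius $(1-\eta)\rho_*\gamma$.
\item[2.] For all $\gamma$, every continuous CAE has robust accuracy less than $\epsilon$ on every class at radius $(1+\eta)\rho_*\gamma$.
\end{description}
\end{cor}
\begin{proof}
Put $q=\lceil m/2\rceil$, $a=(n-m)/2$, $w=2\rho-\rho^2$, and $c_j=\binom{a+j-1}{j}$. Then $\Phi_{n,m}=(1-w)^a\sum_{j<q}c_jw^j$. Since $(j+1)c_{j+1}=(a+j)c_j$, the derivative in $w$ telescopes to $-qc_qw^{q-1}(1-w)^{a-1}$. Hence
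$$\Phi_{n,m}(\rho)=\Pr(\beta>w)=\Pr(\xi>\rho),\qquad \xi=1-\sqrt{1-\beta}=\frac{\beta}{1+\sqrt{1-\beta}},$$
where $\beta$ has the beta distribution with parameters $(q,a)$.

The mean of $\beta$ is $m/n$ or $(m+1)/(n+1)$, and its variance is at most the squared mean divided by $q$. So $\beta/(m/n)\to1$ in probability as $m\to\infty$, uniformly in $n>m$. Since $|\sqrt{1-\beta}-\sqrt{1-m/n}|\le|\beta-m/n|^{1/2}$, the same is true of $\xi/\rho_*$. Now apply Theorems~\ref{th-1} and~\ref{th-2}. Radii above $\gamma$ cause no difficulty, because the robust accuracy is already zero at $r=\gamma$.
\end{proof}

\begin{remark}
For fixed $m$ and $\lambda\ge0$, formula \eqref{eq-Phi} gives $\Phi_{n,m}(\lambda/n)\to e^{-\lambda}\sum_{j<m/2}\lambda^j/j!$. By Theorem~\ref{th-1} and part 3 of Theorem~\ref{th-2}, this is the optimal robust accuracy at radius $\lambda\gamma/n$ when first $\gamma\to0$ and then $n\to\infty$. In this limit, latent dimension $2q$ is no better than $2q-1$.
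\end{remark}

\begin{remark}
In the architecture trained in~\cite{YG}, each label has a block of $m_0$ coordinates, and the decoder sees only the block with the largest sum. Our bounds hold for this architecture with $m_0$ in place of $m$. The upper bounds use only property \eqref{eq-sep} of Appendix B, which holds for the $l$-th block. For existence, take the $A_l$ in the positive orthant of $\R^{m_0}$. The encoder of Appendix A is a sum of piecewise linear maps, the $l$-th of which is supported in $S_l$. Put that map in the $l$-th block, and let the decoder begin by adding the blocks.
\end{remark}

\section{Conclusion}\label{sec-c}

Any latent dimension suffices to classify and recover most unperturbed inputs. Under attack, the latent dimension sets a limit, described by the function $\Phi_{n,m}$, and ReLU networks reach it. The description is exact for odd $m$ as $\gamma\to0$, and asymptotically exact for all $m$ in high input dimension.

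Our results concern open classes and the maximum norm, and, like the theorem of~\cite{YG}, they do not bound the size of the networks. The exact optimum for even $m$ at fixed $n$, and the analogous problem for the Euclidean norm, remain open.

\appendix
\setcounter{section}{1}\setcounter{lemma}{0}
\section*{Appendix A. Proof of Theorem \ref{th-1}}

Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. Let $\C_n$ be the boundary complex of the cross-polytope. Its faces are the subsets of $\{\pm e_1,\ldots,\pm e_n\}$ containing no pair $\{e_i,-e_i\}$, including the empty set. For a subcomplex $L\subset\C_n$, define
$$\mu_\rho(L)=\sum_{\sigma\in L}\Big(\frac\rho2\Big)^{|\sigma|}(1-\rho)^{n-|\sigma|},\qquad
F_L(z)=\sum_{\sigma\in L}\Big(\frac z{1-z}\Big)^{|\sigma|}.$$
Thus $\mu_\rho(L)$ is the probability of obtaining a face of $L$ when, independently for each $i$, we choose $e_i$, $-e_i$, or neither, with probabilities $\rho/2$, $\rho/2$, $1-\rho$. We have $F_{\C_n}(z)=(\frac{1+z}{1-z})^n$ and, for $0\le\rho<1$,
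\begin{equation}\label{eq-mu}
\mu_\rho(L)=(1-\rho)^nF_L(z),\qquad z=\frac\rho{2-\rho}\in[0,1).
\end{equation}
The suspension $\Sigma L\subset\C_{n+1}$ has the faces $\sigma$, $\sigma\cup\{e_{n+1}\}$, and $\sigma\cup\{-e_{n+1}\}$ for $\sigma\in L$. It satisfies $\mu_\rho(\Sigma L)=\mu_\rho(L)$.

\begin{lemma}\label{l-h}
Let $m=2k+1<n$. Let $h(z)=\sum_{i=0}^mh_iz^i$, where, for $i\le k$, $h_i=h_{m-i}$ is the coefficient of $z^i$ in $(1+z)^n/(1-z)^{n-m}$. With $z$ as in \eqref{eq-mu},
$$(1-\rho)^n\frac{h(z)}{(1-z)^m}=\Phi_{n,m}(\rho).$$
\end{lemma}
\begin{proof}
We have $1-\rho=\frac{1-z}{1+z}$ and $w=2\rho-\rho^2=\frac{4z}{(1+z)^2}$. The polynomials $z^j(1+z)^{m-2j}$, $0\le j\le k$, form a basis of the polynomials with the symmetry $h_i=h_{m-i}$. So $h(z)=(1+z)^mg(w)$ for a polynomial $g$ of degree at most $k$, and the left side equals $(1-\rho)^{n-m}g(w)$. As power series in $z$,
$$g(w)\equiv\Big(\frac{1+z}{1-z}\Big)^{n-m}=(1-w)^{-(n-m)/2}\pmod{z^{k+1}}.$$
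Since $w=4z+O(z^2)$, $g$ is the Taylor polynomial of degree $k$ of $(1-w)^{-(n-m)/2}$. This is the sum in \eqref{eq-Phi}.
\end{proof}

We use the following result of Novik and Zheng~\cite[Definition 3.2, Lemma 3.3, Corollary 3.5, Theorem 3.8]{NZ}. In their notation, $\Delta_p=\Delta_p^{2k-1}$ and $B_p=B_p^{2k,k}$.

\begin{lemma}[Novik and Zheng]\label{l-NZ}
Let $k\ge1$. There are combinatorial $(2k-1)$-spheres $\Delta_p\subset\C_p$, $p\ge2k$, such that
\begin{description}
\item[1.] $\Delta_{2k}=\C_{2k}$, and $\Delta_p$ contains every face of $\C_p$ with at most $k$ vertices;
\item[2.] $\Delta_{p+1}$ is the boundary of a combinatorial $2k$-ball $B_{p+1}\subset\Sigma\Delta_p$.
\end{description}
\end{lemma}
For $k=0$, we put $\Delta_p=\{\emptyset\}$.

For $x\in\R^n$ and $0<a\le1/2$, define a face of $\C_n$ by
$$\sg_a(x)=\{\mathrm{sign}(\sin\pi x_i)\,e_i\ |\ \dist(x_i,\Z+\tfrac12)<a\}.$$
For a subcomplex $L\subset\C_n$, let $X(L)=\{x\in\R^n\,|\,\sg_{1/2}(x)\in L\}$. This is a union of closed faces of the unit grid, and $X(\Sigma L)=X(L)\times\R$.

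\begin{lemma}\label{l-X}
For $1\le m<n$, there is a subcomplex $\Lambda\subset\C_n$ such that
\begin{description}
\item[1.] $\Lambda$ contains all faces of $\C_n$ with fewer than $m/2$ vertices;
\item[2.] $\mu_\rho(\Lambda)=\Phi_{n,m}(\rho)$ for all $\rho\in[0,1]$;
\item[3.] there is a continuous injection $J:X(\Lambda)\to\R^m$.
\end{description}
\end{lemma}
\begin{proof}
Write $m=2k+s$ with $s\in\{1,2\}$, and let $\Lambda=\Sigma^s\Delta_{n-s}$. Property 1 follows from Lemma~\ref{l-NZ}.

Suppose $s=1$. Then $\Lambda$ is an $(m-1)$-sphere. By the Dehn--Sommerville relations~\cite{Stanley}, $(1-z)^mF_\Lambda(z)$ is a polynomial of degree $m$ with symmetric coefficients. By property 1, it agrees with $(1-z)^mF_{\C_n}(z)$ modulo $z^{k+1}$. So it equals $h(z)$. Property 2 follows from \eqref{eq-mu} and Lemma~\ref{l-h}, and by continuity at $\rho=1$. The case $s=2$ reduces to this one, because $\Phi_{n,m}=\Phi_{n-1,m-1}$ for even $m$.

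For property 3, it suffices to find a continuous injection $X(\Delta_p)\times\R\to\R^{2k+1}$ for every $p\ge2k$. If $k=0$, the domain is $\Z^p\times\R$, and we send its countably many lines to disjoint intervals. Let $k\ge1$ and use induction on $p$. For $p=2k$, the domain is $\R^{2k+1}$.

For the inductive step, consider the open cubes $c+(-1,1)^{p+1}$, $c\in\Z^{p+1}$, which cover $\R^{p+1}$. On such a cube, use the coordinates $u_i=(-1)^{c_i}(x_i-c_i)$. Then $\sin\pi x_i=\sin\pi u_i$. So the part of any $X(L)$ in this cube is
$$\big\{u\in(-1,1)^{p+1}\ \big|\ \{\mathrm{sign}(u_i)e_i\,|\,u_i\ne0\}\in L\big\},$$
which is the open cone over $L$. The open cone over a $2k$-ball is homeomorphic to a closed half-space of $\R^{2k+1}$, whose boundary is the open cone over the boundary sphere. Hence $X(B_{p+1})$ is a manifold with boundary $X(\Delta_{p+1})$.

The boundary $\partial M$ of a metrizable manifold $M$ has a neighborhood homeomorphic to $\partial M\times[0,1)$~\cite{Brown}. We therefore have continuous injections
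$$X(\Delta_{p+1})\times\R\ \longrightarrow\ X(B_{p+1})\ \subset\ X(\Delta_p)\times\R\ \longrightarrow\ \R^{2k+1},$$
which completes the induction.
\end{proof}

We also use the fact that every continuous piecewise linear map with finitely many polyhedral pieces is a ReLU DNN~\cite[Theorem 2.1]{Arora}. In particular, ReLU DNNs approximate continuous maps uniformly on compact sets.

\begin{proof}[Proof of Theorem \ref{th-1}]
Rescale the input space so that $\gamma=1/2$, and write $\Phi=\Phi_{n,m}$. Choose $\delta\in(0,1/2)$ such that $\Phi$ varies by less than $\epsilon$ on every subinterval of $[0,1]$ of length $2\delta$.

{\em Rounding.} Let $\psi:\R\to\R$ be the continuous function which equals $j$ on $[j-\frac12+\delta,\,j+\frac12-\delta]$ for each $j\in\Z$ and is affine on the intervals in between. Apply it to vectors coordinatewise. Then
\begin{equation}\label{eq-psi}
\|\psi(y)-y\|\le\tfrac12-\delta,\qquad \sg_{1/2}(\psi(y))=\sg_\delta(y).
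\end{equation}
Consider the points $c\in\Z^n$ with $\B(c,1)\subset S_l$. Let $P_l$ be the union of their cubes $\B(c,\frac12)$, and $P_l'$ the union of their cubes $\B(c,1)$. Then $S_l^{3/2}\subset P_l\subset P_l'\subset S_l$. With $\Lambda$ from Lemma~\ref{l-X}, define the compact set
$$C_l=\{y\in P_l'\,|\,\psi(y)\in X(\Lambda)\}=\{y\in P_l'\,|\,\sg_\delta(y)\in\Lambda\}.$$

Let $r\le\frac12-\delta$. If $\|y-x\|\le r$, then $\sg_\delta(y)\subset\sg_{r+\delta}(x)$. So every $x\in P_l$ with $\sg_{r+\delta}(x)\in\Lambda$ lies in $C_l^r$. For $x$ uniform in a cube $\B(c,\frac12)$, the face $\sg_{r+\delta}(x)$ contains each of $e_i$ and $-e_i$ with probability $r+\delta$, independently for different $i$. By Lemma~\ref{l-X},
\begin{equation}\label{eq-C}
V(C_l^r)\ge\Phi(2r+2\delta)\,V(P_l)\ge(\Phi(2r)-\epsilon)\,V(S_l^{3/2}).
\end{equation}
For $\frac12-\delta<r\le\frac12$, we have $\Phi(2r)<\epsilon$, so property 2 is trivial. It remains to construct DNNs that satisfy property 1 and $C_l\subset G_l$.

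{\em The decoder.} Let $\varphi_l$ be a homeomorphism from $\R^m$ onto an open cube in $A_l$. By the Tietze theorem, the restriction of $J\circ\psi$ to $C_l$ extends to a continuous map $\R^n\to\R^m$. Composing with $\varphi_l$ gives a continuous map $E_l:\R^n\to A_l$. The sets $E_l(C_l)$ are compact and disjoint. The map $\varphi_l\circ J$ is injective on the compact set $\psi(C_l)$, so its inverse on $E_l(C_l)$ is continuous. Hence there is a continuous map $D$ on $\bigcup_lE_l(C_l)$ with $D(E_l(y))=\psi(y)$ for $y\in C_l$.

Approximate $D$ within $\delta/2$ by a ReLU DNN, and clip its output coordinates to the input cube. Clipping does not increase the distance to any point of that cube. By \eqref{eq-psi}, the resulting ReLU DNN $\D$ satisfies
\begin{equation}\label{eq-D}
\|\D(E_l(y))-y\|\le\tfrac12-\tfrac\delta2\qquad\hbox{for }y\in C_l.
\end{equation}

{\em The encoder.} Take a locally finite triangulation of $\R^n$ with simplices of diameter at most $b$, where $2b<\dist(C_l,\R^n\setminus S_l)$ for all $l$. Call a vertex {\em $l$-active} if its distance to $C_l$ is at most $b$. A simplex with an $l$-active vertex lies in $S_l$. In particular, no vertex is active for two labels. Put $\E(v)=E_l(v)$ at the $l$-active vertices and $\E(v)=0$ at the inactive vertices, and interpolate linearly. This map is piecewise linear with compact support, so it is a ReLU DNN.

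A simplex meeting $S_l$ has only $l$-active and inactive vertices, which proves property 1. A simplex meeting $C_l$ has only $l$-active vertices. Hence $\E(C_l)\subset A_l$ by convexity, and $\E\to E_l$ uniformly on $C_l$ as $b\to0$. Since $\D$ is Lipschitz, \eqref{eq-D} gives $C_l\subset G_l$ for small $b$. Property 2 now follows from \eqref{eq-C}.
\end{proof}

\setcounter{section}{2}\setcounter{lemma}{0}
\section*{Appendix B. Proof of Theorem \ref{th-2}}

The set $G=G_l$ is bounded and open. By \eqref{eq-G} and the triangle inequality, the continuous map $\E:G\to\R^m$ satisfies
\begin{equation}\label{eq-sep}
\E(x)\ne\E(y)\qquad\hbox{whenever }x,y\in G\hbox{ and }\|x-y\|\ge2\gamma.
\end{equation}
No other property of the networks will be used.

For $\sigma\in\C_n$, let $Q_\sigma=\{\sum_{v\in\sigma}u_vv\,|\,0\le u_v\le2\gamma\}$. For $x\in G$, define the subcomplex
$$L_x=\{\sigma\in\C_n\,|\,x+Q_\sigma\subset G\}.$$
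For $t\in[0,\infty)^n$, let $\phi(t)$ be the volume of the open set $\{x\,|\,x+\prod_i[-t_i,t_i]\subset G\}$. Write $\one_I$ for the indicator vector of $I\subset\{1,\ldots,n\}$.

\begin{lemma}\label{l-conv}
For any bounded open set $G\subset\R^n$ and $r=\rho\gamma$ with $0\le\rho\le1$,
$$V(G^r)\le\sum_I\rho^{|I|}(1-\rho)^{n-|I|}\phi(\gamma\one_I)=\int_G\mu_\rho(L_x)\,dx .$$
\end{lemma}
\begin{proof}
We claim that $\phi$ is convex in each variable separately. Fix $t_j$ for $j\ne i$, and let $H$ be the open set in the definition of $\phi$ for $t_i=0$. A line parallel to $e_i$ meets $H$ in disjoint open intervals, with lengths $b_1,b_2,\ldots$. The points $x$ of this line with $x+[-t_i,t_i]e_i\subset H$ have total length $\sum_s\max(b_s-2t_i,0)$. This is convex in $t_i$, and integration over the lines proves the claim.

We have $V(G^r)=\phi(r,\ldots,r)$ and $r=(1-\rho)\cdot0+\rho\gamma$. Applying convexity in each variable in turn gives the inequality.

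There are $2^{|I|}$ faces $\sigma$ that use exactly the coordinates in $I$. For each of them, $Q_\sigma$ is a translate of the box with $t=\gamma\one_I$. So $\{x\in G\,|\,\sigma\in L_x\}$ has volume $\phi(\gamma\one_I)$, which gives the equality.
\end{proof}

Let $L$ be a simplicial complex with vertices among $1,\ldots,N$, and let $\Sp=\{u\in\R^N\,|\,\sum_v|u_v|=1\}$. This sphere is triangulated by the simplices $\langle\sigma,\tau\rangle$, where $\sigma$ and $\tau$ are disjoint subsets of $\{1,\ldots,N\}$. The points of $\langle\sigma,\tau\rangle$ are nonnegative on $\sigma$, nonpositive on $\tau$, and zero elsewhere. The {\em deleted join} $Z(L)$ is the union of these simplices over $\sigma,\tau\in L$. We call $L$ {\em $m$-admissible} if there is a continuous map $g:Z(L)\to\R^m\setminus\{0\}$ with $g(-u)=-g(u)$.

\begin{lemma}\label{l-odd}
If \eqref{eq-sep} holds, then $L_x$ is $m$-admissible for every $x\in G$.
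\end{lemma}
\begin{proof}
Here $N=2n$, and the coordinates of $u$ are indexed by the vectors $v=\pm e_i$. For $u\in Z(L_x)$, put
$$p(u)=x+\frac{2\gamma}{\|u\|}\sum_v\max(u_v,0)\,v\ \in G,\qquad g(u)=\E(p(u))-\E(p(-u)).$$
The map $g$ is continuous and odd. To see that $g(u)\ne0$, replace $u$ by $-u$ if necessary, so that $u_v=\|u\|$ for some $v$. No face contains both $v$ and $-v$, so $u_{-v}\le0$. Thus $(p(u)-x)\cdot v=2\gamma$, while $(p(-u)-x)\cdot v\le0$. Now apply \eqref{eq-sep}.
\end{proof}

Let $\K=\mathbb{F}_2(t_1,\ldots,t_N)$, where the $t_v$ are indeterminates. For a vector $x$, write $x^\sigma=\prod_{v\in\sigma}x_v$. The face ring of $L$ is
$$\K[L]=\K[x_1,\ldots,x_N]/(x^\sigma\,|\,\sigma\notin L).$$
The monomials whose supports are faces form a basis, so its Hilbert series is $F_L(z)$. Put
$$\theta_j=\sum_vt_v^jx_v,\qquad \ell=\theta_m,\qquad R=\K[L]/(\theta_0,\ldots,\theta_{m-1}).$$
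Let $R_d$ be the part of $R$ of degree $d$, with $R_{-1}=0$.

\begin{lemma}\label{l-alg}
Let $m=2q-1\ge1$, let $N\ge m+2$, and let $L$ be $m$-admissible. Then $R_d=\ell^{2d-m}R_{m-d}$ for $q\le d\le m+1$.
\end{lemma}
\begin{proof}
All chains have coefficients in $\K$, so signs can be ignored.

{\em Step 1: an invariant of symmetric cycles.} The antipodal map $T$ permutes the simplices of $\Sp$ freely. So the $T$-invariant chains of $\Sp$ form a complex isomorphic to the cellular chain complex of $\Sp/T=\R P^{N-1}$. Let $w_1$ be the generator of $H^1(\R P^{N-1};\mathbb{F}_2)$. For an invariant $m$-cycle $\zeta$, let $\kappa(\zeta)\in\K$ be the value of $w_1^m$ on the corresponding cycle of $\R P^{N-1}$. The map $\kappa$ is $\K$-linear and has three properties.
\begin{description}
\item[(K1)] $\kappa(\Sp_Y)=1$, where $|Y|=m+1$ and $\Sp_Y=\sum_{\sigma\subset Y}\langle\sigma,Y\setminus\sigma\rangle$. Indeed, $\Sp_Y$ corresponds to a linear $\R P^m$.
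\item[(K2)] $\kappa(\zeta+T\zeta)=0$ for every $m$-cycle $\zeta$ of $\Sp$. Indeed, $0<m<N-1$, so $\zeta=\partial\zeta'$ for some chain $\zeta'$, and $\zeta+T\zeta$ bounds the invariant chain $\zeta'+T\zeta'$.
\item[(K3)] $\kappa(\zeta)=0$ if $\zeta$ is supported in $Z(L)$. Indeed, $g$ induces a map $Z(L)/T\to\R P^{m-1}$ compatible with the double covers, so $w_1^m$ vanishes on $Z(L)/T$.
\end{description}

{\em Step 2: a family of cycles.} Let
$$U=\{\lambda\in\K^N\,|\,\theta_0(\lambda)=\cdots=\theta_{m-1}(\lambda)=0,\ \ell(\lambda)=1\}.$$
Put $a_v=(1,t_v,\ldots,t_v^m)$ and $[Y]=\det(a_v)_{v\in Y}$ for $|Y|=m+1$. For $\lambda,\lambda'\in U$, define
$$\zeta(\lambda,\lambda')=\sum_{\sigma\cap\tau=\emptyset,\ |\sigma|+|\tau|=m+1}[\sigma\cup\tau]\,\lambda^\sigma(\lambda')^\tau\,\langle\sigma,\tau\rangle .$$
If $|\sigma|+|\tau|=m$, the coefficient of $\langle\sigma,\tau\rangle$ in the boundary of this chain is
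$$\lambda^\sigma(\lambda')^\tau\det\Big((a_u)_{u\in\sigma\cup\tau},\ \sum_v(\lambda_v+\lambda_v')a_v\Big).$$
This is zero, because $\sum_v\lambda_va_v=\sum_v\lambda_v'a_v=(0,\ldots,0,1)$. So $\zeta(\lambda,\lambda')$ is a cycle. Also $T\zeta(\lambda,\lambda')=\zeta(\lambda',\lambda)$.

We have $\zeta(\lambda,\lambda)=\sum_Y[Y]\lambda^Y\Sp_Y$. Put $s_j=\sum_v\lambda_v^2t_v^j$. By (K1), the additivity of squaring, and the Cauchy--Binet formula,
$$\kappa(\zeta(\lambda,\lambda))^2=\sum_Y[Y]^2(\lambda^Y)^2=\det(s_{i+j})_{0\le i,j\le m}.$$
For $j<m$, we have $s_{2j}=\theta_j(\lambda)^2=0$. In this $2q\times2q$ matrix, the $q\times q$ block with $i$ and $j$ both even is therefore zero. So its determinant is the square of $\det(s_{2i+2j+1})_{0\le i,j<q}$. Squaring is injective on $\K$, and a second use of Cauchy--Binet gives
\begin{equation}\label{eq-kappa}
\kappa(\zeta(\lambda,\lambda))=\sum_{|\sigma|=q}t^\sigma(b_\sigma\lambda^\sigma)^2,
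\qquad b_\sigma=\det(t_v^{2i})_{v\in\sigma,\ 0\le i<q}\ne0 .
\end{equation}

{\em Step 3: a cycle in the deleted join.} Fix $d$ with $q\le d\le m+1$. Let $\omega$ be a linear functional on $R_d$ that vanishes on $\ell^{2d-m}R_{m-d}$, and regard it as a functional on all forms of degree $d$. The forms $\theta_0,\ldots,\theta_m$ are linearly independent and $\K$ is infinite. So a form of degree $d$ that vanishes on $U$ lies in the ideal $(\theta_0,\ldots,\theta_{m-1})$, and is killed by $\omega$. Hence $\omega$ is a finite combination of evaluations:
$$\omega(f)=\sum_\alpha c_\alpha f(\lambda_\alpha),\qquad c_\alpha\in\K,\ \lambda_\alpha\in U.$$
For every $\sigma\subset\{1,\ldots,N\}$, put $\omega_\sigma=\sum_\alpha c_\alpha\lambda_\alpha^\sigma$. If $|\sigma|\le d$, then $\omega_\sigma=\omega(\ell^{d-|\sigma|}x^\sigma)$. Thus $\omega_\sigma=0$ if $|\sigma|\le m-d$, and also if $|\sigma|\le d$ and $\sigma\notin L$.

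Consider the invariant cycle
$$\zeta=\sum_{\alpha,\beta}c_\alpha c_\beta\,\zeta(\lambda_\alpha,\lambda_\beta)
=\sum_{\sigma\cap\tau=\emptyset,\ |\sigma|+|\tau|=m+1}[\sigma\cup\tau]\,\omega_\sigma\omega_\tau\,\langle\sigma,\tau\rangle .$$
In a nonzero term, both $|\sigma|$ and $|\tau|$ exceed $m-d$. Their sum is $m+1$, so both are at most $d$, and therefore $\sigma,\tau\in L$. Thus $\zeta$ is supported in $Z(L)$. By (K2), the terms $(\alpha,\beta)$ and $(\beta,\alpha)$ with $\alpha\ne\beta$ together contribute nothing to $\kappa(\zeta)$. By (K3) and \eqref{eq-kappa},
$$0=\kappa(\zeta)=\sum_\alpha c_\alpha^2\,\kappa(\zeta(\lambda_\alpha,\lambda_\alpha))=\sum_{|\sigma|=q}t^\sigma(b_\sigma\omega_\sigma)^2 .$$
The squarefree monomials $t^\sigma$ are linearly independent over the subfield $\mathbb{F}_2(t_1^2,\ldots,t_N^2)$ of squares. Hence $\omega(\ell^{d-q}x^\sigma)=\omega_\sigma=0$ whenever $|\sigma|=q$. Since $\omega$ was arbitrary,
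\begin{equation}\label{eq-sf}
\ell^{d-q}x^\sigma\in\ell^{2d-m}R_{m-d}\qquad\hbox{for all }|\sigma|=q.
\end{equation}

{\em Step 4: conclusion.} The squarefree monomials span $R_q$. To see this, take a monomial of degree $q$ that is divisible by $x_v^2$. Its support has at most $q-1\le m$ elements. By the Vandermonde determinant, some combination of $\theta_0,\ldots,\theta_{m-1}$ equals $x_v$ plus a combination of variables outside this support. Substituting for one factor $x_v$ gives monomials with larger supports, and we repeat.

So \eqref{eq-sf} gives $\ell^{d-q}R_q\subset\ell^{2d-m}R_{m-d}$. For $d=q$, this says $R_q=\ell R_{q-1}$. As $R$ is generated in degree one, $R_d=\ell R_{d-1}$ for all $d\ge q$. Thus $R_d=\ell^{d-q}R_q$, and the lemma follows.
\end{proof}

\begin{lemma}\label{l-ub}
If $m<n$ is odd and $L\subset\C_n$ is $m$-admissible, then $\mu_\rho(L)\le\Phi_{n,m}(\rho)$ for all $\rho\in[0,1]$.
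\end{lemma}
\begin{proof}
Take $N=2n\ge m+2$. The ring $\K[\C_n]$ is the quotient of the polynomial ring by the $n$ quadrics $x_{e_i}x_{-e_i}$. A common zero of these quadrics, over any extension field, has at most $n$ nonzero coordinates. If $\theta_0,\ldots,\theta_{n-1}$ also vanish there, the point is zero by the Vandermonde determinant. These $2n$ forms in $2n$ variables are therefore a regular sequence. It follows that $\K[\C_n]/(\theta_0,\ldots,\theta_{m-1})$ has Hilbert series $(1+z)^n/(1-z)^{n-m}$.

The ring $R$ is a quotient of this ring. So $\dim R_i\le h_i$ for $i<m/2$, with $h$ as in Lemma~\ref{l-h}. By Lemma~\ref{l-alg}, $\dim R_d\le\dim R_{m-d}\le h_d$ for $m/2<d\le m$, and $R$ vanishes in degrees above $m$.

Lifts of a homogeneous basis of $R$ generate $\K[L]$ as a module over $\K[\theta_0,\ldots,\theta_{m-1}]$. Hence $F_L(z)\le h(z)/(1-z)^m$ coefficientwise, and so for all $z\in[0,1)$. Now use \eqref{eq-mu} and Lemma~\ref{l-h}, and continuity at $\rho=1$.
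\end{proof}

The last lemma is needed only for part 3. It uses the following theorem of Skopenkov~\cite[Lemma 2]{Sko}, in which $K_5$ is the complete graph on five vertices: {\em every continuous map $(K_5)^q\to\R^{2q}$ identifies two points that lie in disjoint closed cells.} The theorem is stated there for piecewise linear maps, and the continuous case follows by approximation.

Let $H_d$ be the set of edges of the cube $[0,2\gamma]^d$. An element of $H_{d_1}\times\cdots\times H_{d_q}$ determines a $q$-dimensional face of $[0,2\gamma]^{d_1+\cdots+d_q}$, which we call a {\em product face}.

\begin{lemma}\label{l-even}
For $q\ge1$ and $\delta>0$, there are $d_1,\ldots,d_q$ with the following property. If \eqref{eq-sep} holds with $m=2q$, then in every axis-parallel copy of $[0,2\gamma]^{d_1+\cdots+d_q}$ in $\R^n$, the fraction of the product faces that lie in $G$ is less than $\delta$.
\end{lemma}
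\begin{proof}
We choose the $d_j$ so that every subset of $H_{d_1}\times\cdots\times H_{d_q}$ of density at least $\delta$ contains a product $\Gamma_1\times\cdots\times\Gamma_q$ of edge sets of nonplanar graphs. Take $d_1\ge12/\delta$. A subset of $H_{d_1}$ of density at least $\delta/2$ has at least $3\cdot2^{d_1}$ edges, so it is nonplanar. This settles $q=1$. For $q>1$, at least a fraction $\delta/2$ of the points of $H_{d_2}\times\cdots\times H_{d_q}$ have a fiber of density at least $\delta/2$. So at least a fraction $\delta'=\delta\,2^{-1-|H_{d_1}|}$ of the points have one and the same nonplanar fiber $\Gamma_1$. Choose $d_2,\ldots,d_q$ by induction for $\delta'$.

It remains to show that $G$ cannot contain such a product. Each $\Gamma_j$ admits a continuous map $K_5\to\Gamma_j$ which takes disjoint cells into disjoint subgraphs; we follow the argument in~\cite{Sko}. This is clear if $\Gamma_j$ contains a subdivided $K_5$. Otherwise, by Kuratowski's theorem, it contains a subdivided $K_{3,3}$, with sides $\{a,a_1,a_2\}$ and $\{b,b_1,b_2\}$. Two vertices of a cube have at most two common neighbors, so some edge, say $ab$, has a subdividing vertex $c$. Use $c,a_1,a_2,b_1,b_2$ as the vertices of $K_5$. Route the edges $ca_i$ and $a_1a_2$ through $b$, the edges $cb_i$ and $b_1b_2$ through $a$, and the edges $a_ib_{i'}$ directly. Disjoint cells then have disjoint images.

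Points in disjoint faces of $[0,2\gamma]^{d_j}$ are at distance $2\gamma$. So if $G$ contained the product, we would obtain a map $(K_5)^q\to G$ taking points of disjoint cells to points at distance $2\gamma$. By \eqref{eq-sep}, its composition with $\E$ would contradict Skopenkov's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
{\em Part 1.} Let $m<n$ be odd. For every bounded open set $G$ with a continuous map satisfying \eqref{eq-sep}, Lemmas~\ref{l-conv}, \ref{l-odd}, and~\ref{l-ub} give
\begin{equation}\label{eq-main}
V(G^r)\le\int_G\mu_\rho(L_x)\,dx\le\Phi_{n,m}(\rho)\,V(G).
\end{equation}
Part 1 follows because $G_l\subset S_l$.

{\em Part 2.} Let $m=2q$. The map $(x,t)\mapsto(\E(x),t)$ satisfies \eqref{eq-sep} on $G\times(0,M)\subset\R^{n+1}$. For $M>2r$, inequality \eqref{eq-main} gives
$$(M-2r)\,V(G^r)\le\Phi_{n+1,m+1}(\rho)\,M\,V(G).$$
Letting $M\to\infty$ proves the first inequality. With $a=(n-m)/2$ and $w=2\rho-\rho^2$,
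$$\Phi_{n+1,m+1}(\rho)-\Phi_{n,m}(\rho)=\binom{a+q-1}{q}w^q(1-w)^a .$$
This vanishes at $w=0$ and $w=1$. For $0<w<1$, it is the expectation of $e^{-Y}Y^q/q!$, where $Y$ has the gamma distribution with shape $a$ and scale $w/(1-w)$. It is therefore at most $e^{-q}q^q/q!\le1/\sqrt{2\pi q}=1/\sqrt{\pi m}$.

{\em Part 3.} By parts 1 and 2, only the finitely many even $m$ with $1/\sqrt{\pi m}>\epsilon$ remain. Fix one of them, $m=2q$. Take $d_1,\ldots,d_q$ from Lemma~\ref{l-even} with $\delta=\epsilon/2$, and let $n\ge d=d_1+\cdots+d_q$.

Let $W=S_l-\{0,2\gamma\}^n$, a union of $2^n$ translates of $S_l$. Translation is continuous in $L^1$, so $V(W)\le2V(S_l)$ when $\gamma$ is below a bound depending only on $S_l$. Choose an ordered list of $d$ distinct coordinates, and place the cube $[0,2\gamma]^d$ along them with its origin at $x$. The fraction of its product faces that lie in $G$ is less than $\delta$ for every $x$, and is zero for $x\notin W$.

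Integrate this fraction over $x$ and average over the lists. We find that the average of $\phi(\gamma\one_I)$ over the sets $I$ of size $q$ is at most $\delta V(W)\le\epsilon V(S_l)$. Since $\phi(\gamma\one_I)$ does not increase when $I$ grows, the same bound holds for each size greater than $q$. For $|I|<q$, use $\phi(\gamma\one_I)\le V(S_l)$. Lemma~\ref{l-conv} now gives
$$\frac{V(G_l^r)}{V(S_l)}\le\sum_{j<q}\binom nj\rho^j(1-\rho)^{n-j}+\epsilon\le\mu_\rho(\Lambda)+\epsilon=\Phi_{n,m}(\rho)+\epsilon,$$
where the last two steps use properties 1 and 2 of Lemma~\ref{l-X}. Taking $n_0$ to be the largest of the finitely many values of $d$ completes the proof.
\end{proof}

\end{document}
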